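\documentclass[reqno]{amsart}
\usepackage{amssymb,enumerate}

\newcommand*{\abs}[1]{\left|#1\right|}
\newcommand*{\set}[1]{\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbf T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\eK}{\mathrm K}
\newcommand{\eE}{\mathrm E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
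\theoremstyle{remark}
\newtheorem{rem}{Remark}
\allowdisplaybreaks[1]

\begin{document}
\title[Tail $\sigma$-field of mBm]{Tail $\sigma$-field of multifractional Brownian motion with oscillating Hurst function, with applications to prediction from remote observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that harmonizable multifractional Brownian motion violates the zero--one law at infinity if its Hurst function keeps oscillating fast enough, for example if it is continuous, periodic and non-constant. Its tail $\sigma$-field then contains the whole even part of the driving noise. We determine exactly what is remembered in two settings. In the first, the process is observed at integer times and the sampled Hurst values fill their range $[h_1,h_2]$ quickly. In the second, it is observed continuously, and the Hurst function is smooth, even, periodic and maximal only at the multiples of the period, with amplitude outside a finite set. In both settings the tail $\sigma$-field is generated by the even part of the noise, while the $\sigma$-field of a single window $[T,2T]$ converges to that of a band-limited portion of the even part. The bandwidth is explicit. It is positive if and only if $2h_2(\eK-\eE)<1$, where $\eK$ and $\eE$ are the complete elliptic integrals of modulus $h_1/h_2$.
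\end{abstract}

\maketitle

\section{Introduction}
This paper addresses two questions about multifractional Brownian motion (mBm) at infinity. Does it obey the zero--one law? And what can be learned about it from one distant window $[T,2T]$? Both questions are prompted by the work of Dozzi, Kozachenko, Mishura and Ralchenko \cite{DKMR}. They considered the harmonizable mBm $Y$ on the whole half-axis, with a Hurst function $H_t\in[h_1,h_2]$ that need not converge, and obtained almost sure bounds for its growth. Their bound for the increments over a unit of time contains the same factor $t^{h_2+\eps}$ as their bound for the process itself, because a change of $H_t$ acts on all the noise accumulated since the origin. We show that such changes also carry exact information about the noise to infinity.

For fractional Brownian motion (fBm) nothing of this kind happens. Its tail $\sigma$-field is trivial, as follows from time inversion and the Molchan--Golosov representation (see \cite{Picard} for both), and Norros and Saksman \cite{NS} proved that the mutual information between its increments on two distant unit intervals tends to zero. For mBm, dependence at large distances has been studied through covariances; see \cite{ACLV,StoevTaqqu}, and \cite{Surgailis} for alternative multifractional models. Ayache \cite{Ayache} showed that the pointwise H\"older exponent of an mBm with an irregular Hurst function can be random, which is a local effect. To our knowledge, the tail $\sigma$-field of mBm has not been studied. Since the correlation between $Y(s)$ and $Y(t)$ tends to zero as $t\to\infty$, one might expect it to be trivial.

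We prove that the tail $\sigma$-field $\cT$ contains the $\sigma$-field $\cE$ generated by the even part of the noise, as soon as $H$ crosses a fixed segment often enough (Theorem~\ref{th:lower}). The segment may be arbitrarily short, and no smoothness is required. The reverse inclusion $\cT\subset\cE$ holds for observations at integer times, for any $H$ with values in $[h_1,h_2]$. For continuous observations we prove it only for smooth even periodic functions that are maximal only at the multiples of the period, such as $h+a\cos t$, and with finitely many amplitudes excluded (Theorem~\ref{th:tail}). When both inclusions hold, the infinitely remote future explains exactly the fraction $1-4^{H_t-1}$ of the variance of $Y(t)$. For a non-constant periodic H\"older function $H$, the sequence $(Y(n))$ obeys the zero--one law if and only if the period is rational.

The second question has a less predictable answer. In the same two observation schemes, and provided that the observed values of $H$ fill $[h_1,h_2]$ quickly, the $\sigma$-field of the window $[T,2T]$ converges as $T\to\infty$ (Theorem~\ref{th:window}). The limit is generated by those harmonics of the even part, in logarithmic time, whose frequency is less than
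\begin{equation}\label{eq:Omega}
\Omega=\left(\frac{h_2}{2\eK}\bigl(1-2h_2(\eK-\eE)\bigr)_+\right)^{1/2}.
\end{equation}
Here $\eK$ and $\eE$ are the complete elliptic integrals of the first and second kind with modulus $h_1/h_2$. Frequencies below $\Omega$ are recovered perfectly, and everything else is lost. In particular, there is a phase transition: a remote window is asymptotically independent of every fixed event if and only if $2h_2(\eK-\eE)\ge1$.

The decomposition of fBm into independent even and odd parts is well known \cite{DvZ}. The even part is a multiple of the sub-fractional Brownian motion of \cite{BGT}, and the corresponding fields indexed by the Hurst parameter were studied in \cite{DO}. Our analytic tools adapt two classical ideas. One is to place zeros according to an equilibrium measure, as in weighted approximation \cite{ST}. The other is to treat a completeness problem by comparing the phases of inner functions, as in \cite{MP}.

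Section~\ref{sec:Laplace} contains auxiliary results on Laplace transforms that are small on a segment. In Section~\ref{sec:tail} we study the tail $\sigma$-field. Section~\ref{sec:window} deals with a single window and with two prediction problems.

\section{Laplace transforms that are exponentially small on a segment}\label{sec:Laplace}
Throughout the paper $0<h_1<h_2<1$ and $J=[h_1,h_2]$. All segments have positive length, $\|\cdot\|$ is the $L^2$-norm, $\cS$ is the Schwartz space, and $C$ denotes constants that may change from line to line. We write $\cL g(z)=\int_\R e^{zx}g(x)\,dx$. The \emph{spectrum} of $g\in L^2(\R)$ is the support of its Fourier transform $\omega\mapsto\cL g(i\omega)$.

\subsection{An explicit Green potential}
Define the number $A$ by
\begin{equation}\label{eq:A}
\int_0^{h_1}\frac{x^2+A}{\sqrt{(h_1^2-x^2)(h_2^2-x^2)}}\,dx=\frac12.
\end{equation}
The left-hand side equals $h_2(\eK-\eE)+A\eK/h_2$, so $\Omega=\sqrt{A\vee0}$. It is clear from \eqref{eq:A} that $A>-h_1^2$. Hence
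\[
\nu(dy)=\frac{(y^2+A)\,dy}{\pi\sqrt{(y^2-h_1^2)(h_2^2-y^2)}}
\]
is a finite positive measure on $J$. Put
\[
U(z)=\int_J\log\abs{\frac{y+z}{y-z}}\nu(dy),
\]
and let $U_x$ be the derivative of $U$ with respect to $\Re z$.

\begin{lemma}\label{l:U}
The function $U$ is continuous in the plane and harmonic outside $J\cup(-J)$. It satisfies $U(h)=h+\frac12$ on $J$ and $0\le U(z)\le\min\set{\frac32,C\Re z}$ for $\Re z\ge0$. Moreover,
\begin{equation}\label{eq:Ux}
U_x(i\omega)=\int_J\frac{2y\,\nu(dy)}{y^2+\omega^2}
=1+\frac{A-\omega^2}{\sqrt{(h_1^2+\omega^2)(h_2^2+\omega^2)}}.
\end{equation}
In particular, $U_x(i\omega)>1$ for $\abs\omega<\Omega$ and $U_x(i\omega)<1$ for $\abs\omega>\Omega$.
\end{lemma}

\begin{proof}
Harmonicity is clear, and continuity holds because the density of $\nu$ belongs to $L^{3/2}$. The substitution $s=y^2$ and the formula for the Stieltjes transform of the arcsine law give, for $z\notin J\cup(-J)$,
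\[
U_x(z)=\Re\int_J\frac{2y\,\nu(dy)}{y^2-z^2}
=1+\Re\frac{z^2+A}{\sqrt{(h_1^2-z^2)(h_2^2-z^2)}},
\]
where the root is positive for $z^2<h_1^2$. This proves \eqref{eq:Ux}. Since $U(0)=0$, we get $U(h_1)=h_1+\frac12$ from \eqref{eq:A}. On $(h_1,h_2)$ the boundary values of the root are purely imaginary, so $U_x=1$ there and $U(h)=h+\frac12$. The bounds for $U$ follow from the maximum principle, since $U$ vanishes on the imaginary axis and at infinity.
\end{proof}

\subsection{Upper bound near the imaginary axis}
Let $D=\set{0<\Re z<b,\ \abs{\Im z}<R}$, where $0<R\le\infty$. Let $J_0\subset(0,b)$ be a segment and $\Sigma\subset(-R,R)$ a compact set. Consider a function $u$, continuous on $\overline D$ and harmonic in $D\setminus J_0$, with the following properties:
\begin{itemize}
\item[$(i)$] $u\le0$ on $\partial D$, and $u(z)\le C\Re z$ in $D$;
\item[$(ii)$] for some $c,\sigma_0>0$ we have $u(\sigma+i\omega)\ge(1+c)\sigma$ whenever $\omega\in\Sigma$ and $0<\sigma<\sigma_0$.
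\end{itemize}
Put $\sigma_L=(cL)^{-1}\log L$.

\begin{lemma}\label{l:small}
Let $G$ be analytic in a neighbourhood of $\overline D\cap\set{\Re z>0}$, and let
\[
\abs{G(z)}\le\frac{C_0e^{L\Re z}}{\sqrt{\Re z}}\quad\text{in }D,
\qquad
\abs{G(h)}\le C_0e^{L(h-u(h))}\quad\text{on }J_0.
\]
If $L\ge L_0$, then $\sup_{\omega\in\Sigma}\abs{G(\sigma_L+i\omega)}\le CC_0L^{-1/2}$. The constants $L_0$ and $C$ do not depend on $G$, $C_0$ or $L$.
\end{lemma}

\begin{proof}
The function $\log\abs{G(z)/C_0}+L(u(z)-\Re z)$ is subharmonic and bounded above in $\set{z\in D\setminus J_0:\Re z>1/L}$. By $(i)$, it is at most $\frac12\log L+C$ on the boundary of this domain. The maximum principle (in the Phragm\'en--Lindel\"of form if $R=\infty$) gives the same bound inside. By $(ii)$, we obtain $\abs{G(\sigma_L+i\omega)}\le CC_0L^{1/2}e^{-cL\sigma_L}=CC_0L^{-1/2}$.
\end{proof}

\subsection{Approximation outside the band}
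The next result shows that a function with spectrum outside $[-\Omega,\Omega]$ can be perturbed slightly so that its Laplace transform becomes very small on $J$.

\begin{theorem}\label{th:approx}
Let $g\in\cS$ be real, with compact spectrum contained in $\set{\abs\omega>\Omega}$. There exist $\eps\in(0,1)$, a complex neighbourhood $J'$ of $J$ and real smooth functions $g_L$ vanishing on $((1-\eps)L,\infty)$ such that, as $L\to\infty$,
\[
\|g_L-g\|\to0,\qquad
\sup_\R\bigl|g_L^{(j)}\bigr|=O(L^{j+1})\ \ (j\ge0),\qquad
\sup_{J'}\abs{\cL g_L}=O\bigl(e^{-(1+\eps h_1)L/2}\bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{l:U}, we can choose $\eps>0$ such that $U_x(i\omega)\le1-3\eps$ on the spectrum of $g$. Take $\lceil L\nu(J)\rceil$ points $y_j\in J$, for example equally spaced quantiles of $\nu$, such that $L^{-1}\sum_j\delta_{y_j}\to\nu$ weakly. Put
\[
b_L(z)=\prod_j\frac{y_j-z}{y_j+z},\qquad \Theta_L(z)=e^{(1-\eps)Lz}b_L(z).
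\]
Then $\Theta_L(i\omega)=e^{iL\vartheta_L(\omega)}$, where
\[
\vartheta_L(\omega)=(1-\eps)\omega-\frac2L\sum_j\arctan\frac{\omega}{y_j}.
\]
By \eqref{eq:Ux}, $\vartheta_L'(\omega)\to1-\eps-U_x(i\omega)$ locally uniformly. Thus, for large $L$, we have $\vartheta_L'\ge\eps$ and $\abs{\vartheta_L''}\le C$ on the spectrum of $g$. Consider the real function
\[
k(x)=\frac1{2\pi}\int_\R e^{-i(\omega x+L\vartheta_L(\omega))}\cL g(i\omega)\,d\omega,
\]
for which $\Theta_L\cL k=\cL g$ on the imaginary axis. If $x\ge0$, the derivative of the phase is at least $x+\eps L$, and one integration by parts gives $\abs{k(x)}\le C/(x+L)$.

Let $k_-=k1_{(-\infty,0)}$ and define the real function $g_L^0$ by $\cL g_L^0=\Theta_L\cL k_-$. The function $b_L\cL k_-$ belongs to the Hardy space $H^2$ of the right half-plane. By the Paley--Wiener theorem, $g_L^0$ vanishes on $((1-\eps)L,\infty)$. By Plancherel's theorem, $\|g_L^0-g\|=\|k-k_-\|\le CL^{-1/2}$. Let $g_L$ be the convolution of $g_L^0$ with $L\psi(L\,\cdot)$, where $\psi$ is a smooth probability density supported in $[-1,0]$. The first two assertions follow, and
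\begin{equation}\label{eq:gL}
\abs{\cL g_L(z)}\le C(\Re z)^{-1/2}e^{(1-\eps)L\Re z}\abs{b_L(z)},\qquad\Re z>0.
\end{equation}

If $z_L\to z$ and $\Re z>0$, then $\limsup L^{-1}\log\abs{b_L(z_L)}\le-U(z)$. To see this, truncate the non-negative kernel $\log\abs{(y+z)/(y-z)}$ at height $n$, use the weak convergence, and let $n\to\infty$. Since $U$ is continuous, it follows that $\abs{b_L}\le e^{-LU+o(L)}$ uniformly on compact subsets of the right half-plane. On $J$ we have $(1-\eps)h-U(h)\le-\frac12-\eps h_1$. Hence \eqref{eq:gL} gives the last assertion if $J'$ is small enough.
\end{proof}

\section{Tail $\sigma$-field of multifractional Brownian motion}\label{sec:tail}

\subsection{Definition and assumptions}
The harmonizable mBm \cite{BJR} is $Y(t)=B(t,H_t)$, $t\ge0$, where
\[
B(t,h)=\int_\R\frac{e^{itu}-1}{\abs u^{h+1/2}}\,\widetilde W(du),\qquad t\in\R,\quad0<h<1,
\]
and $\widetilde W$ is the Fourier transform of a real white noise $W$. We separate the real and imaginary parts of $\widetilde W$ and substitute $u=e^{-x}$. This gives
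\begin{equation}\label{eq:B}
B(t,h)=\sqrt2\int_\R e^{hx}\bigl(1-\cos(te^{-x})\bigr)\beta_1(dx)+\sqrt2\int_\R e^{hx}\sin(te^{-x})\,\beta_2(dx),
\end{equation}
where $\beta_1$ and $\beta_2$ are independent real white noises. They correspond to the even and odd parts of $W$. The first term in \eqref{eq:B} is $B^e(t,h)=\frac12(B(t,h)+B(-t,h))$.

Let $\cH$ be the real Hilbert space $L^2(\R)\oplus L^2(\R)$. For $f=(f_1,f_2)\in\cH$ put $\beta(f)=\int f_1\,d\beta_1+\int f_2\,d\beta_2$ and
\[
F_f(t,z)=\int_\R e^{zx}\Bigl[\bigl(1-\cos(te^{-x})\bigr)f_1(x)+\sin(te^{-x})f_2(x)\Bigr]dx.
\]
Then $\E B(t,h)\beta(f)=\sqrt2F_f(t,h)$. The function $F_f(t,\cdot)$ is analytic in the strip $0<\Re z<1$, and $\abs{F_f(t,z)}\le C\|f\|\abs t^{\Re z}$ on compact subsets of the strip.

All $\sigma$-fields are completed. Let $\cE=\sigma(\beta_1)$. Let $\cH_\Omega$ consist of all $(g,0)\in\cH$ such that $g$ has spectrum in $[-\Omega,\Omega]$, and let $\cE_\Omega=\sigma(\beta(f):f\in\cH_\Omega)$. This $\sigma$-field is trivial if $\Omega=0$. Note that
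\begin{equation}\label{eq:Mellin}
\int_\R e^{zx}\bigl(1-\cos(te^{-x})\bigr)dx=-t^z\,\Gamma(-z)\cos\frac{\pi z}2\ne0,\qquad t>0,\quad0<\Re z<1.
\end{equation}
Hence, for any fixed $h$, the stationary process $e^{-hy}B^e(e^y,h)$, $y\in\R$, generates $\cE$, and its spectral component in $[-\Omega,\Omega]$ generates $\cE_\Omega$.

The set $\T$ of observation times is either $\R_+$ or $\N$. For an interval $I$ put
\[
\cF_I=\sigma\bigl(Y(t):t\in I\cap\T\bigr),\qquad\cT=\bigcap_{T>0}\cF_{[T,\infty)}.
\]
Let $V_I\subset\cH$ be the closed span of the kernels of $Y(t)$, $t\in I\cap\T$, and let $\Pi_I$ be the orthogonal projection onto $V_I$. Thus $f\perp V_I$ if and only if $F_f(t,H_t)=0$ on $I\cap\T$. Recall that
\[
\E\bigl(e^{\beta(f)-\|f\|^2/2}\mid\cF_I\bigr)=e^{\beta(\Pi_If)-\|\Pi_If\|^2/2}.
\]
As $f$ runs over a closed subspace, these exponentials are total in the $L^2$-space of the corresponding $\sigma$-field \cite{Janson}. Therefore strong convergence of projections implies $L^2$-convergence of conditional expectations. In particular, $\cT$ is generated by the variables $\beta(f)$ with $f\in\bigcap_TV_{[T,\infty)}$.

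We say that $H$ \emph{sweeps} a segment $J_0$ on $[T,2T]$ with step $\ell$ if, for every segment $I\subset[T,2T]$ of length $\ell$, the set $\set{H_t:t\in I\cap\T}$ meets every subsegment of $J_0$ of length $(\log T)^{-3}$. We use the following conditions. The first is assumed throughout.
\begin{enumerate}[(H1)]
\item $h_1\le H_t\le h_2$ for all $t\ge0$.
\item There exist a segment $J_0=[j_1,j_2]\subset J$ and $0\le\gamma<1/(2j_1+1)$ with the following property. For every $q>1$ there are arbitrarily large $T$ such that $H$ sweeps $J_0$ on $[S,2S]$ with step $S^\gamma$ for all $S\in[T,T^q]$.
\item For every $\eps\in(0,1)$ and all large $T$, the function $H$ sweeps $J$ on $[T,2T]$ with step $T^\eps$.
\end{enumerate}
Clearly, (H3) implies (H2).

\begin{rem}\label{r:examples}
Let $H$ be continuous and periodic, with period $\tau$ and range $J$.

$(a)$ If $\T=\R_+$, then (H3) holds. The Hurst function $t\mapsto H_{t^\rho}$, whose oscillations may slow down, satisfies (H2) if $\rho>2h_1/(2h_1+1)$.

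$(b)$ Let $\T=\N$, let $H$ be H\"older continuous of order $\kappa$, and let $\tau$ be irrational. If $Q$ is the denominator of a convergent of $1/\tau$, then any $Q$ consecutive integers are $2\tau/Q$-dense modulo $\tau$. The corresponding values of $H$ are therefore $CQ^{-\kappa}$-dense in $J$. So (H2) holds with $\gamma=\frac14$ and $T=Q^4$. If $\tau$ is not a Liouville number, then for all large $T$ there is such a denominator in $[T^{\eps/C},T^\eps]$, and (H3) holds. This covers $\tau=2\pi$, by \cite{Mahler}.
\end{rem}

\subsection{Upper bounds for elements orthogonal to the observations}
If $f\perp V_{[T,2T]}$, then $F_f$ vanishes on the observed part of the graph of $H$. We show that $F_f$ is then small on a whole rectangle, although its a priori size is $T^h$.

\begin{lemma}\label{l:sweep}
Let $J_0=[j_1,j_2]\subset(0,1)$. There exist $T_0$ and $C$, depending only on $J_0$, with the following property. Suppose that $T\ge T_0$, $1\le\ell\le T/4$, and $H$ sweeps $J_0$ on $[T,2T]$ with step $\ell$. Then every $f\perp V_{[T,2T]}$ with $\|f\|\le1$ satisfies
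\[
\int_T^{2T}\sup_{h\in J_0}F_f(t,h)^2\,dt\le C\ell^{2j_2+1}.
\]
\end{lemma}

\begin{proof}
Write $F=F_f$. Choose $d\in[4\ell,8\ell]$ such that $T/d$ is an integer, and put $I_n=[nd,(n+1)d]$. For a function $w$, let $e_n(w)$ be the uniform distance on $I_n$ between $w$ and the affine function that agrees with it at the endpoints. Put $\rho_n=\sup_{h\in J_0}e_n(F(\cdot,h))$. We first prove that, for any $f$ with $\|f\|\le1$,
\begin{equation}\label{eq:rho}
\sum_{n\in\Z}\rho_n^2\le Cd^{2j_2}.
\end{equation}
Since $F_f(td,h)=d^hF_{f(\cdot+\log d)}(t,h)$, it is enough to consider $d=1$. We have
\[
F(t,h)=\Re\int_0^\infty(1-e^{itu})u^{-h-1/2}\tilde f(u)\,du,
\]
where $\tilde f(u)=u^{-1/2}(f_1+if_2)(-\log u)$ and $\|\tilde f\|\le1$. Let $w(t)$ be the part of this integral over $(0,1)$. By Plancherel's theorem, $\sum_ne_n(w)^2\le\|w''\|^2\le C$. For $k\ge0$ let $w_k(t)=\int_{2^k}^{2^{k+1}}e^{itu}u^{-h-1/2}\tilde f(u)\,du$. Then
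\[
\sum_ne_n(w_k)^2\le4\sum_n\sup_{I_n}\abs{w_k}^2\le4\|w_k\|^2+8\|w_k\|\|w_k'\|\le C2^{-2kh}.
\]
The seminorms $e_n$ vanish on constants. So Minkowski's inequality gives $\sum_ne_n(F(\cdot,h))^2\le C$, uniformly in $h\in J_0$. The same argument applies to $\partial_hF$, which has an additional factor $-\log u$. Now \eqref{eq:rho} follows from
\[
\rho_n\le e_n(F(\cdot,j_1))+\int_{J_0}e_n(\partial_hF(\cdot,h))\,dh.
\]

Next, for $t\in[T,2T]$ the function $F(t,\cdot)$ is analytic and bounded by $CT$ in a fixed neighbourhood of $J_0$. Its Chebyshev series on $J_0$ converges geometrically. Hence a polynomial of degree at most $C\log T$ approximates it within $1/T$ in $C^1(J_0)$. Markov's inequality $\sup_{J_0}\abs{P'}\le C(\deg P)^2\sup_{J_0}\abs P$ for polynomials gives
\begin{equation}\label{eq:Markov}
\sup_{J_0}\abs{\partial_hF(t,\cdot)}\le C(\log T)^2\Bigl(\sup_{J_0}\abs{F(t,\cdot)}+T^{-1}\Bigr).
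\end{equation}

Let $I_n\subset[T,2T]$. Let $M_n$ be the maximum of $\abs{F(t,h)}$ over the two endpoints $t$ of $I_n$ and over $h\in J_0$. Suppose that it is attained at $(t_0,h_0)$, and let $t_1$ be the other endpoint. There is $t\in I_n\cap\T$ with $\abs{t-t_0}\le\ell\le d/4$, $H_t\in J_0$ and $\abs{H_t-h_0}\le(\log T)^{-3}$. By \eqref{eq:Markov}, $\abs{F(t_0,H_t)}\ge M_n-\frac13(M_n+T^{-1})$ if $T_0$ is large. Since $F(t,H_t)=0$,
\[
\rho_n\ge\tfrac34\abs{F(t_0,H_t)}-\tfrac14\abs{F(t_1,H_t)}\ge\tfrac14\bigl(M_n-T^{-1}\bigr).
\]
Thus $\abs F\le M_n+\rho_n\le5\rho_n+T^{-1}$ on $I_n\times J_0$. It remains to square, integrate and use \eqref{eq:rho}.
\end{proof}

We now average in time. Given an integer $m\ge1$, fix a real function $\phi\in C_c^\infty(1,2)$ with $\int\phi=1$ and $\int t^j\phi(t)\,dt=0$ for $1\le j\le m$. Put $\Phi(v)=\int\phi(t)(1-e^{itv})\,dt$. Then $\abs{\Phi(v)}\le C\min\set{1,v^{m+1}}$ for $v>0$, and $1-\Phi\in\cS$. For $\|f\|\le1$ define
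\begin{equation}\label{eq:G}
\begin{split}
G_S(z)&=\int\phi(t)F_f(St,z)\,dt\\
&=\int_\R e^{zx}\bigl[\Re\Phi(Se^{-x})f_1(x)-\Im\Phi(Se^{-x})f_2(x)\bigr]dx.
\end{split}
\end{equation}
The last integral is analytic for $0<\Re z<m+1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:G1}
\abs{G_S(z)}\le CS^{\Re z}(\Re z)^{-1/2},\qquad0<\Re z\le m.
\end{equation}
If the assumptions of Lemma~\ref{l:sweep} hold on $[S,2S]$, then also
\begin{equation}\label{eq:G2}
\abs{G_S(h)}\le C\ell^{j_2+1/2}S^{-1/2},\qquad h\in J_0.
\end{equation}

\begin{lemma}\label{l:recover}
Let $g\in\cS$ be real, with compact spectrum $\Sigma$. Fix $q\ge1$ and $c>0$, and put $L=\log T$, $\sigma_L=(cL)^{-1}\log L$. Then, as $T\to\infty$,
\[
\abs{\langle f_1,g\rangle}\le C\sup_{\omega\in\Sigma}\abs{G_S(\sigma_L+i\omega)}+o(1),
\]
uniformly in $\|f\|\le1$ and $S\in[T,T^q]$.
\end{lemma}

\begin{proof}
Put $\eta(x)=e^{\sigma_Lx}\Phi(Se^{-x})$. By \eqref{eq:G} and Fourier inversion,
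\[
\frac1{2\pi}\int_\Sigma G_S(\sigma_L+i\omega)\cL g(-i\omega)\,d\omega=\langle f_1,g\Re\eta\rangle-\langle f_2,g\Im\eta\rangle.
\]
The function $\eta$ tends to $1$ uniformly on $\abs x\le\sqrt L$, and $\abs\eta\le CS^{\sigma_L}\le CL^{q/c}$ everywhere. Since $g$ decreases faster than any power, $\|g\eta-g\|\to0$.
\end{proof}

\subsection{Failure of the zero--one law}
We can now prove the first main result of this section.

\begin{theorem}\label{th:lower}
Let $\T=\R_+$ or $\T=\N$, and let (H1) and (H2) hold. Then $\cE\subset\cT$. In particular, for $\T=\R_+$ the zero--one law fails for every continuous non-constant periodic Hurst function.
\end{theorem}

\begin{proof}
Let $g\in\cS$ be real, with compact spectrum $\Sigma\subset(-R,R)$, $R<\infty$. Such functions are dense in $L^2(\R)$. It is therefore enough to find $q$ such that $\dist\bigl((g,0),V_{[T,2T^q]}\bigr)\to0$ along some sequence $T\to\infty$.

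We first choose the parameters. A function that sweeps a segment also sweeps its subsegments. So we may decrease $j_2$ until
\[
\delta:=\tfrac12\bigl(1-\gamma(2j_2+1)\bigr)>j_2-j_1.
\]
Take $j_2<b<b'<j_1+\delta$ and $D=\set{0<\Re z<b,\ \abs{\Im z}<R}$. Let $u_0$ be the harmonic measure of $J_0$ in $D\setminus J_0$. By the maximum principle, $u_0(z)\le\Re z/j_1$. By reflection and Hopf's lemma, there is $c_0>0$ such that $u_0(\sigma+i\omega)\ge c_0\sigma$ for $\omega\in\Sigma$ and small $\sigma>0$. Fix $q>2$ with $q\delta c_0\ge2$. Since a segment is not polar, the harmonic measure of $J_0$ in $\set{\abs z<m}\setminus J_0$ tends to $1$ as $m\to\infty$, uniformly on $\overline D$. Fix $m$ such that this disc contains $\overline D$ and this harmonic measure exceeds $b'/(j_1+\delta)$ on $\overline D$. We use this $m$ in \eqref{eq:G}.

Let $T$ be as in (H2), and let $f\perp V_{[T,2T^q]}$, $\|f\|\le1$. By \eqref{eq:G2},
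\begin{equation}\label{eq:delta}
\abs{G_S(h)}\le CS^{-\delta},\qquad h\in J_0,\quad T\le S\le T^q.
\end{equation}
For $T\le S\le T^q/2$ consider $\Delta_S(z)=S^{-z}(G_{2S}(z)-G_S(z))$. We have
\[
\abs{\Phi(2v)-\Phi(v)}\le C\min\set{v^{m+1},v^{-m-1}}.
\]
Hence $\Delta_S$ extends analytically to $\abs{\Re z}<m+1$, and $\abs{\Delta_S(z)}\le C$ for $\abs z\le m$. By \eqref{eq:delta}, $\abs{\Delta_S}\le CS^{-j_1-\delta}$ on $J_0$. The two-constants theorem now gives $\abs{\Delta_S}\le CS^{-b'}$ in $D$, and so
\[
\abs{G_{2S}(z)-G_S(z)}\le CS^{b-b'},\qquad z\in D.
\]

Let $S_*$ be the largest number of the form $2^kT$ not exceeding $T^q$. We sum the last bound over $S=T,2T,\dots,S_*/2$, and use \eqref{eq:G1} for $G_T$ and \eqref{eq:delta} for $G_{S_*}$. The result is
\[
\abs{G_{S_*}(z)}\le CT^{\Re z}(\Re z)^{-1/2}\quad\text{in }D,\qquad
\abs{G_{S_*}(h)}\le CT^{-q\delta}\quad\text{on }J_0.
\]
Thus Lemma~\ref{l:small} applies to $G_{S_*}$ with $L=\log T$, $u=q\delta u_0$ and $c=1$. By Lemma~\ref{l:recover}, $\langle f_1,g\rangle\to0$ uniformly over the elements $f$ under consideration. The supremum of $\langle f_1,g\rangle$ over these $f$ is the required distance.
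\end{proof}

\subsection{Upper bounds for the projections}
To prove that an element $f$ is forgotten, we have to bound $\|\Pi_If\|$ in terms of the function $F_f(t,H_t)$ on $I$. For integer times this is simple.

\begin{lemma}\label{l:discrete}
Let $\T=\N$ and let (H1) hold. Then, for all $f\in\cH$ and all intervals $I\subset[1,\infty)$,
\[
\|\Pi_If\|^2\le C\sum_{n\in I\cap\N}F_f(n,H_n)^2.
\]
\end{lemma}

\begin{proof}
By duality, it is enough to show that $\sum c_n^2\le C\Var\sum c_nY(n)$ for finite sums over $n\ge1$. Fix a non-zero $\psi\in C_c^\infty(1,2)$ with $0\le\psi\le1$, and let $R>1$. Keeping only the second term in \eqref{eq:B}, we get
\begin{align*}
\Var\sum c_nY(n)&\ge2\int_0^\infty\Bigl(\sum c_nu^{-H_n-1/2}\sin nu\Bigr)^2\psi(u/R)\,du\\
&=\sum_{n,k}c_nR^{-H_n}c_kR^{-H_k}M_{nk},
\end{align*}
where
\[
M_{nk}=\int v^{-H_n-H_k-1}\bigl[\cos((n-k)Rv)-\cos((n+k)Rv)\bigr]\psi(v)\,dv.
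\]
Two integrations by parts give $\abs{M_{nk}}\le CR^{-2}(n-k)^{-2}$ for $n\ne k$, and $M_{nn}\ge\frac18\int\psi-CR^{-2}$. For a fixed large $R$, the matrix $(M_{nk})$ is therefore bounded below by a positive multiple of the identity. Since $R^{-H_n}\ge R^{-1}$, the claim follows.
\end{proof}

For continuous observations we need more structure. A \emph{profile} is an even $2\pi$-periodic function $p\in C^\infty(\R)$ with range $[0,1]$ that equals $1$ only on $2\pi\Z$. Other periods reduce to this one by a linear change of time, which shifts the variable $x$ in \eqref{eq:B} and preserves $\cE$ and $\cE_\Omega$.

Let $\cW$ be the complex Sobolev space $W^{3,2}(\R/2\pi\Z)$. For $r\in\cS$ define the periodic functions
\[
r_\lambda(t)=\sum_{n\in\Z}r(t+2\pi n)e^{-i\lambda(t+2\pi n)},\qquad\text{so that}\quad r(t)=\int_{-1/2}^{1/2}e^{i\lambda t}r_\lambda(t)\,d\lambda.
\]
Given $\lambda_0\in(0,\frac14)$ and $M\in\N$, consider the following continuous seminorm on $\cS$:
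\[
N(r)=\Bigl(\int_{\abs\lambda\le\lambda_0}\|r_\lambda\|_\cW^2\log^8\frac1{\abs\lambda}\,d\lambda\Bigr)^{1/2}
+\max_{0\le j\le M}\ \sup_{\lambda_0\le\abs\lambda\le1/2}\|\partial_\lambda^jr_\lambda\|_\cW.
\]
We shall use the analytic Fredholm theorem \cite[Theorem~C.8]{DZ}. It states that if $\cK(z)$ is an analytic family of compact operators on a connected open subset of $\mathbb C$, and $1+\cK(z)$ is invertible at one point, then $(1+\cK(z))^{-1}$ is meromorphic and the coefficients of its principal parts have finite rank.

\begin{lemma}\label{l:continuous}
For every profile $p$ there is a finite set $\cA_p\subset(0,1)$ with the following property. Let $\T=\R_+$ and $H_t=h_1+ap(t)$, where $a=h_2-h_1\notin\cA_p$. Then there exist $\lambda_0$, $M$, $t_0$ and $C$ such that
\[
\|\Pi_If\|\le CN(r)
\]
whenever $f\in\cH$, $I\subset[t_0,\infty)$, and $r\in\cS$ is a real function that vanishes on $(-\infty,0]$ and equals $F_f(t,H_t)$ on $I$.
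\end{lemma}

\begin{proof}
It is enough to find $g\in L^2(\R)$ with
\begin{equation}\label{eq:solve}
F_{(0,g)}(t,H_t)=r(t)\quad\text{for }t\ge t_0,\qquad\|g\|\le CN(r),
\end{equation}
because then $\Pi_If=\Pi_I(0,g)$. Put $\alpha(t)=H_t+\frac12\in(\frac12,\frac32)$. We shall construct right inverses of the operators
\[
P_\lambda c(t)=\sum_{k\in\Z}c_k\abs{k+\lambda}^{-\alpha(t)}e^{ikt},\qquad c\in\ell^2(\Z),\quad0<\abs\lambda\le\tfrac12.
\]

\emph{Step 1: an approximate inverse.} For complex $\abs\lambda<1$ put $w_0=1$ and $w_k=\abs k+\lambda\operatorname{sgn}k$ for $k\ne0$. Define
\[
P^0_\lambda c(t)=\sum_kc_kw_k^{-\alpha(t)}e^{ikt},\qquad
(Q_\lambda y)_k=\frac1{2\pi}\int_{-\pi}^\pi w_k^{\alpha(s)}e^{-iks}y(s)\,ds.
\]
For real $\lambda$, the operators $P^0_\lambda$ and $P_\lambda$ differ only in the term $k=0$. Three integrations by parts show that $Q_\lambda\colon\cW\to\ell^2$ is bounded and analytic in $\lambda$.

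Write $d(t,s)=p(s)-p(t)=(1-e^{i(t-s)})d_1(t,s)$, where $d_1$ is smooth and periodic in both variables. For smooth $y$,
\[
P^0_\lambda Q_\lambda y(t)=\frac1{2\pi}\sum_k\int_{-\pi}^\pi e^{ik(t-s)}w_k^{ad(t,s)}y(s)\,ds.
\]
Apply the formula $e^\zeta=1+\zeta+\zeta^2\int_0^1(1-\tau)e^{\tau\zeta}d\tau$ with $\zeta=ad\log w_k$, and sum by parts in $k$. We obtain $P^0_\lambda Q_\lambda=1+\cK_{a,\lambda}$, where
\begin{gather*}
\cK_{a,\lambda}y(t)=\frac1{2\pi}\sum_k\int_{-\pi}^\pi e^{ik(t-s)}m_k(t,s)y(s)\,ds,\\
m_k=ad_1\nabla\log w_k+a^2d_1^2\int_0^1(1-\tau)\nabla^2\bigl(w_k^{\tau ad}\log^2w_k\bigr)d\tau,
\end{gather*}
and $\nabla c_k=c_k-c_{k-1}$.

The functions $m_k$ do not involve $h_1$, and they make sense for complex $\abs a<\frac32$. Since $\abs d\le1$, each derivative of $m_k$ in $(t,s)$ is $O((1+\abs k)^{-1/3})$, locally uniformly in $(a,\lambda)$. Expanding $m_k$ in a double Fourier series, we get
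\[
\cK_{a,\lambda}y=\sum_{j,l\in\Z}e^{ij\cdot}\,\mathsf M_{jl}\bigl(e^{il\cdot}y\bigr).
\]
Here $\mathsf M_{jl}$ are Fourier multipliers whose symbols are $O\bigl((1+\abs k)^{-1/3}(1+\abs j+\abs l)^{-n}\bigr)$ for every $n$. Thus the series consists of compact operators on $\cW$ and converges in norm. So $\cK_{a,\lambda}$ is compact, is analytic in $(a,\lambda)$, and vanishes for $a=0$. The same holds for its transpose $\cK'_{a,\lambda}$ with respect to the bilinear form $\int y_1y_2$. The identity $P^0_\lambda Q_\lambda=1+\cK_{a,\lambda}$ extends to $\cW$ by continuity.

Put $\varphi_{a,\lambda}=(1+\cK'_{a,\lambda})^{-1}1$. By the analytic Fredholm theorem, the function $a\mapsto\varphi_{a,0}(0)$ is meromorphic for $\abs a<\frac32$, and it equals $1$ at $a=0$. Let $\cA_p$ consist of those $a\in(0,1)$ for which $1+\cK_{a,0}$ or $1+\cK'_{a,0}$ is not invertible, or $\varphi_{a,0}(0)=0$. This set is finite. From now on $a\notin\cA_p$ is fixed.

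\emph{Step 2: the term $k=0$.} The operator $R^0_\lambda=Q_\lambda(1+\cK_{a,\lambda})^{-1}$ is a right inverse of $P^0_\lambda$. It is meromorphic for $\abs\lambda<1$, with principal parts of finite rank, and analytic near $\lambda=0$. Put $\mu_\lambda(y)=(R^0_\lambda y)_0$ and $v_\lambda(t)=\abs\lambda^{-\alpha(t)}$, and let $\mathbf e_0\in\ell^2$ be the unit vector with index $0$. Define
\[
R_\lambda y=R^0_\lambda\Bigl(y-\frac{\mu_\lambda(y)}{\mu_\lambda(v_\lambda)}v_\lambda\Bigr)+\frac{\mu_\lambda(y)}{\mu_\lambda(v_\lambda)}\mathbf e_0.
\]
The zeroth coordinate of the first term vanishes, and $P_\lambda\mathbf e_0=v_\lambda$. Hence $P_\lambda R_\lambda y=y$.

For small $\lambda$ we have $\mu_\lambda(y)=\frac1{2\pi}\int y\varphi_{a,\lambda}$, and $\varphi_{a,\lambda}\to\varphi_{a,0}$ uniformly as $\lambda\to0$. The probability densities $v_\lambda/\int v_\lambda$ on $[-\pi,\pi]$ concentrate at $0$, which is the only maximum point of $\alpha$. Since $\varphi_{a,0}(0)\ne0$ and $\alpha$ is smooth, there is $\lambda_0\in(0,\frac14)$ such that, for $0<\abs\lambda\le\lambda_0$,
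\[
\abs{\mu_\lambda(v_\lambda)}\ge\frac{\abs\lambda^{-\alpha(0)}}{C\log(1/\abs\lambda)},\qquad
\|v_\lambda\|_\cW\le C\abs\lambda^{-\alpha(0)}\log^3\frac1{\abs\lambda},
\]
and $R^0_\lambda$ is uniformly bounded. For these $\lambda$ we get
\begin{equation}\label{eq:R}
\|R_\lambda y\|_{\ell^2}\le C\|y\|_\cW\log^4\frac1{\abs\lambda},\qquad
\abs{(R_\lambda y)_0}\le C\|y\|_\cW\abs\lambda^{\alpha(0)}\log\frac1{\abs\lambda}.
\end{equation}
The function $\mu_\lambda(v_\lambda)$ extends meromorphically from each of the intervals $(0,1)$ and $(-1,0)$, and it is not identically zero on either. Moreover, $R_\lambda-R^0_\lambda$ is the product of a meromorphic vector and a meromorphic functional. Hence $R_\lambda$ has finitely many poles with $\lambda_0\le\abs\lambda\le\frac12$, and its principal parts there have finite rank. Let $M$ be an upper bound for the orders of these poles.

\emph{Step 3: removal of the poles.} For any $r\in\cS$, replace $r_\lambda$ by its Taylor polynomial of degree $M-1$ at each pole. Let $\Lambda r$ be the list of coefficients of the resulting principal parts of $R_\lambda r_\lambda$. Then $\Lambda$ is a linear map into a finite-dimensional space, and $\abs{\Lambda r}\le CN(r)$. If $\Lambda r=0$, then Taylor's formula and \eqref{eq:R} give
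\[
\int_{-1/2}^{1/2}\|R_\lambda r_\lambda\|_{\ell^2}^2\,d\lambda\le CN(r)^2.
\]
Since $C_c^\infty$ is dense in $\cS$, the range of $\Lambda$ is spanned by the images of finitely many functions from $C_c^\infty$. Choose $t_0$ such that their supports lie in $(-t_0,t_0)$.

Now let $r$ be as in the statement. Subtracting a combination of these functions, we obtain $\tilde r$ with $\Lambda\tilde r=0$, $N(\tilde r)\le CN(r)$, and $\tilde r=r$ outside $(-t_0,t_0)$. Put $c(k+\lambda)=(R_\lambda\tilde r_\lambda)_k$. Then $\|c\|\le CN(r)$ and
\[
\tilde r(t)=\int_\R c(u)\abs u^{-\alpha(t)}e^{itu}\,du,\qquad t\in\R.
\]
The integral converges absolutely, by \eqref{eq:R} near $u=0$ and by the Cauchy--Schwarz inequality elsewhere. Since $\alpha$ is even, for $t\ge t_0$ we have
\[
r(t)=\tilde r(t)-\tilde r(-t)=\int_0^\infty2i\bigl(c(u)-c(-u)\bigr)u^{-\alpha(t)}\sin(tu)\,du.
\]
So \eqref{eq:solve} holds with $g(x)=e^{-x/2}\Re\bigl[2i\bigl(c(e^{-x})-c(-e^{-x})\bigr)\bigr]$.
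\end{proof}

\subsection{Exact form of the tail $\sigma$-field}
We combine the two settings of the previous subsection in one condition.
\begin{enumerate}[(H1)]
\setcounter{enumi}{3}
\item Either $\T=\N$, or $\T=\R_+$ and $H_t=h_1+(h_2-h_1)p(t)$, where $p$ is a profile and $h_2-h_1\notin\cA_p$.
\end{enumerate}
In the second case (H2) and (H3) hold automatically.

We also need the following identity, which is obtained by integrating by parts $n$ times. If $g$ is smooth, is bounded together with each derivative, and vanishes for large positive $x$, then for $t>0$ and $h\in J$
\begin{equation}\label{eq:parts}
\int_\R e^{hx+ite^{-x}}g(x)\,dx=(it)^{-n}\int_\R e^{(h+n)x+ite^{-x}}\prod_{j=1}^n(\partial_x+h+j)\,g(x)\,dx.
\end{equation}
In particular, for $g\in C_c^\infty(\R)$ this integral and all its derivatives in $(t,h)$ decrease faster than any power of $t$, uniformly in $h\in J$.

\begin{theorem}\label{th:tail}
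Under (H1) and (H4) we have $\cT\subset\cE$. If (H2) also holds, then $\cT=\cE$, and for every $t>0$
\[
\E(Y(t)\mid\cT)=B^e(t,H_t),\qquad\frac{\Var\E(Y(t)\mid\cT)}{\Var Y(t)}=1-4^{H_t-1}.
\]
\end{theorem}

\begin{proof}
We claim that
\begin{equation}\label{eq:odd}
\Pi_{[T,\infty)}(0,g)\to0\quad\text{as }T\to\infty,\qquad g\in L^2(\R).
\end{equation}
It is enough to consider $g\in C_c^\infty(\R)$. Then $F_{(0,g)}(t,H_t)$ decreases faster than any power of $t$. For $\T=\N$ the claim follows from Lemma~\ref{l:discrete}. For $\T=\R_+$ take a smooth function $\chi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. The functions $\chi(t/T)F_{(0,g)}(t,H_t)$ tend to $0$ in $\cS$, and Lemma~\ref{l:continuous} applies.

By \eqref{eq:odd}, every element of $\bigcap_TV_{[T,\infty)}$ has the form $(f_1,0)$. So $\cT\subset\cE$, and Theorem~\ref{th:lower} gives equality under (H2). The formula for the conditional expectation follows from \eqref{eq:B}. The variance ratio follows because $B(t,h)$ and $B(-t,h)$ have correlation $1-2^{2h-1}$.
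\end{proof}

Oscillation between finitely many values is not enough to destroy the zero--one law.

\begin{theorem}\label{th:trivial}
Let $\T=\N$ and let (H1) hold. Suppose that $\dist(H_n,Z)=O(n^{-\delta})$ for some finite set $Z\subset J$ and some $\delta>0$. Then $\cT$ is trivial.
\end{theorem}

\begin{proof}
Fix an integer $k\ge1/\delta$. Let $g=\prod_{h\in Z}(\partial_x+h)^kg_0$, where $g_0\in C_c^\infty(\R)$. Such functions are dense in $L^2(\R)$, because a constant-coefficient differential equation has no non-zero solution in $L^2(\R)$. The function $\cL g$ has a zero of order at least $k$ at each point of $Z$. By \eqref{eq:parts},
\[
F_{(g,0)}(n,H_n)=\cL g(H_n)+O(n^{-1})=O(n^{-1}).
\]
Lemma~\ref{l:discrete} gives $\Pi_{[T,\infty)}(g,0)\to0$. Together with \eqref{eq:odd}, this proves the theorem.
\end{proof}

\begin{corollary}\label{c:rational}
Let $\T=\N$, and let $H\colon\R_+\to(0,1)$ be a non-constant periodic H\"older function. Then $\cT$ is trivial if the period is rational, and $\cT=\cE$ if the period is irrational.
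\end{corollary}

Indeed, in the first case $H_n$ takes finitely many values, and in the second case (H2) holds by Remark~\ref{r:examples}$(b)$.

\section{Prediction from a remote window}\label{sec:window}

\subsection{Limit of the $\sigma$-fields}
The proof of Theorem~\ref{th:lower} uses many consecutive dyadic windows. One such window carries strictly less information.

\begin{theorem}\label{th:window}
Let (H1) and (H3) hold, let $\Omega$ be given by \eqref{eq:Omega}, and let $\xi$ be a square integrable random variable.
\begin{itemize}
\item[$(i)$] If $\xi$ is $\cE_\Omega$-measurable, then $\E(\xi\mid\cF_{[T,2T]})\to\xi$ in $L^2$ as $T\to\infty$.
\item[$(ii)$] If (H4) also holds, then for every $\xi$
\[
\E\bigl(\xi\mid\cF_{[T,2T]}\bigr)\to\E(\xi\mid\cE_\Omega)\quad\text{in }L^2\text{ as }T\to\infty.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $L=\log T$ and $\Pi_T=\Pi_{[T,2T]}$.

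$(i)$ We may assume that $\Omega>0$. Let $g\in\cS$ be real, with compact spectrum $\Sigma\subset(-\Omega,\Omega)$. The elements $(g,0)$ are dense in $\cH_\Omega$, so it is enough to prove that $\Pi_T(g,0)\to(g,0)$.

By Lemma~\ref{l:U}, there are $\eps\in(0,1)$ and $c>0$ such that the function
\[
u(z)=(1-\eps)U(z)-\eps\Re z
\]
satisfies $u(\sigma+i\omega)\ge(1+c)\sigma$ for $\omega\in\Sigma$ and small $\sigma>0$. Take $m\ge2/\eps$ and $D=\set{0<\Re z<m}$. Then $u\le0$ on $\partial D$, $u(z)\le C\Re z$ in $D$, and $h-u(h)\ge-\frac12+\frac\eps2$ on $J$.

Let $f\perp V_{[T,2T]}$, $\|f\|\le1$. By (H3), we can apply \eqref{eq:G2} with $J_0=J$ and $\ell=T^{\eps/3}$. This gives
\[
\abs{G_T(h)}\le CT^{-1/2+\eps/2}\le Ce^{L(h-u(h))},\qquad h\in J.
\]
Together with \eqref{eq:G1}, this verifies the assumptions of Lemma~\ref{l:small}. By Lemma~\ref{l:recover}, $\langle f_1,g\rangle\to0$ uniformly in $f$. Thus $\dist\bigl((g,0),V_{[T,2T]}\bigr)\to0$.

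$(ii)$ It remains to show that $\Pi_T\to0$ strongly on the orthogonal complement of $\cH_\Omega$. By \eqref{eq:odd} and density, it is enough to consider $(g,0)$, where $g\in\cS$ is real and has compact spectrum in $\set{\abs\omega>\Omega}$. Let $\eps$ and $g_L$ be given by Theorem~\ref{th:approx}. Since $g_L\to g$, we only need to prove that $\Pi_T(g_L,0)\to0$. Write
\[
F_{(g_L,0)}(t,h)=\cL g_L(h)-\Psi_T(t,h),\qquad\Psi_T(t,h)=\int_\R e^{hx}\cos(te^{-x})g_L(x)\,dx.
\]
We apply \eqref{eq:parts} and recall that $g_L(x)=0$ for $e^x>T^{1-\eps}$. For every large $n$, the function $\Psi_T$ and any given derivative of it in $(t,h)$ are bounded by
\[
C_nT^{-n}T^{(1-\eps)(n+1)}L^{n+1}\le C_nT^{1-\eps n}L^{n+1},\qquad t\ge T/2,\quad h\in J.
\]
So they decrease faster than any power of $T$.

If $\T=\N$, then Lemma~\ref{l:discrete} gives
\[
\|\Pi_T(g_L,0)\|^2\le CT\sup_J\abs{\cL g_L}^2+o(1)\le CT^{-\eps h_1}+o(1)\to0.
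\]

Let $\T=\R_+$. Take $\chi\in C_c^\infty(\frac12,3)$ equal to $1$ on $[1,2]$, and apply Lemma~\ref{l:continuous} to $\chi(t/T)F_{(g_L,0)}(t,H_t)$. The part containing $\Psi_T$ tends to $0$ in $\cS$. The other part is $r(t)=\chi(t/T)y_T(t)$, where $y_T(t)=\cL g_L(H_t)$ is periodic. By Cauchy's estimates in $J'$, we have $\|y_T\|_{C^3}^2\le CT^{-1-\eps h_1}$. Poisson's summation formula gives
\[
r_\lambda(t)=y_T(t)\,\frac T{2\pi}\sum_k\cL\chi\bigl(-iT(k+\lambda)\bigr)e^{ikt}.
\]
Hence, for $\abs\lambda\le\frac12$ and all $j$ and $n$,
\[
\|\partial_\lambda^jr_\lambda\|_\cW\le C_{j,n}\|y_T\|_{C^3}T^{1+j}(1+T\abs\lambda)^{-n}.
\]
It follows that $N(r)^2\le C\|y_T\|_{C^3}^2T\log^8T\to0$, which completes the proof.
\end{proof}

\subsection{Two prediction problems}
The first problem is to predict a fixed value of the process. The next statement follows from Theorem~\ref{th:window}, formulas \eqref{eq:B} and \eqref{eq:Mellin}, and Plancherel's theorem.

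\begin{corollary}\label{c:transition}
Let (H1), (H3) and (H4) hold. Then for every $t>0$
\[
\lim_{T\to\infty}\Var\E\bigl(Y(t)\mid\cF_{[T,2T]}\bigr)
=\frac{t^{2H_t}}\pi\int_{-\Omega}^\Omega\abs{\Gamma(-H_t-i\omega)\cos\frac{\pi(H_t+i\omega)}2}^2d\omega.
\]
If $2h_2(\eK-\eE)<1$, this limit is positive for all $t>0$. If $2h_2(\eK-\eE)\ge1$, the conditional probability of every event given $\cF_{[T,2T]}$ converges in $L^2$ to its unconditional probability.
\end{corollary}

The second problem concerns the Ornstein--Uhlenbeck model $X_t=x_0+\theta\int_0^tX_s\,ds+Y(t)$ with $\theta>0$ and a H\"older function $H$. It follows from the growth bound of \cite{DKMR} that, almost surely,
\[
e^{-\theta t}X_t\to\zeta=x_0+\theta\int_0^\infty e^{-\theta s}Y(s)\,ds.
\]
The noise at late times enters $\zeta$ with an exponentially small weight, but it may still be informative about $\zeta$.

\begin{corollary}\label{c:OU}
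Let $H$ be H\"older continuous, and let (H1), (H3) and (H4) hold. Then $\Var\E(\zeta\mid\cT)>0$. The limit of $\Var\E(\zeta\mid\cF_{[T,2T]})$ is positive if and only if $2h_2(\eK-\eE)<1$.
\end{corollary}

Indeed, $\zeta=x_0+\beta(f)$, where
\[
f_1(x)=\sqrt2\,\theta\int_0^\infty e^{-\theta s+H_sx}\bigl(1-\cos(se^{-x})\bigr)ds
\]
is positive and integrable. Its Fourier transform is continuous and does not vanish at the origin. So the projection of $f$ onto $\cH_\Omega$ is non-zero exactly when $\Omega>0$.

\begin{rem}
Let $H_t=\frac12+a\cos t$, $0<a<\frac12$. Theorems~\ref{th:tail} and~\ref{th:window} apply for all $a$ if $\T=\N$, and for all but finitely many $a$ if $\T=\R_+$. The tail $\sigma$-field is then $\cE$, however small $a$ is. A single window is asymptotically uninformative for small $a$, since $\eK\to\infty$ as $a\to0$. Numerically, $\Omega$ becomes positive at $a\approx0.037$, and $\Omega\approx0.447$ for $a=\frac14$. At a time $t$ with $H_t=\frac12$, the window explains in the limit the fraction $\pi^{-1}\arctan(2\Omega)$ of the variance of $Y(t)$, while the whole tail explains one half.
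\end{rem}

\begin{rem}
For continuous observations, Theorems~\ref{th:lower} and~\ref{th:window}$(i)$ hold for every continuous periodic function with range $[h_1,h_2]$. We have proved the matching upper bounds only under (H4). We do not know whether they extend to all smooth periodic Hurst functions, or whether the sets $\cA_p$ can be non-empty.
\end{rem}

\begin{thebibliography}{99}

\bibitem{Ayache} A. Ayache, \emph{Continuous Gaussian multifractional processes with random pointwise H\"older regularity}, J. Theoret. Probab. \textbf{26} (2013), 72--93.

\bibitem{ACLV} A. Ayache, S. Cohen, J. L\'evy V\'ehel, \emph{The covariance structure of multifractional Brownian motion, with application to long range dependence}, Proc. IEEE ICASSP, 2000.

\bibitem{BJR} A. Benassi, S. Jaffard, D. Roux, \emph{Elliptic Gaussian random processes}, Rev. Mat. Iberoamericana \textbf{13} (1997), 19--90.

\bibitem{BGT} T. Bojdecki, L. G. Gorostiza, A. Talarczyk, \emph{Sub-fractional Brownian motion and its relation to occupation times}, Statist. Probab. Lett. \textbf{69} (2004), 405--419.

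\bibitem{DO} V. Dobri\'c, F. M. Ojeda, \emph{Fractional Brownian fields, duality, and martingales}, High Dimensional Probability, IMS Lecture Notes Monogr. Ser. \textbf{51} (2006), 77--95.

\bibitem{DKMR} M. Dozzi, Y. Kozachenko, Y. Mishura, K. Ralchenko, \emph{Asymptotic growth of trajectories of multifractional Brownian motion, with statistical applications to drift parameter estimation}, Stat. Inference Stoch. Process. \textbf{21} (2018), 21--52; arXiv:1602.05848.

\bibitem{DZ} S. Dyatlov, M. Zworski, \emph{Mathematical Theory of Scattering Resonances}, Amer. Math. Soc., 2019.

\bibitem{DvZ} K. Dzhaparidze, H. van Zanten, \emph{A series expansion of fractional Brownian motion}, Probab. Theory Related Fields \textbf{130} (2004), 39--55.

\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge Univ. Press, 1997.

\bibitem{Mahler} K. Mahler, \emph{On the approximation of $\pi$}, Indag. Math. \textbf{15} (1953), 30--42.

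\bibitem{MP} N. Makarov, A. Poltoratski, \emph{Meromorphic inner functions, Toeplitz kernels and the uncertainty principle}, Perspectives in Analysis, Springer, 2005, 185--252.

\bibitem{NS} I. Norros, E. Saksman, \emph{Local independence of fractional Brownian motion}, Stochastic Process. Appl. \textbf{119} (2009), 3155--3172.

\bibitem{Picard} J. Picard, \emph{Representation formulae for the fractional Brownian motion}, S\'eminaire de Probabilit\'es XLIII, Springer, 2011, 3--70.

\bibitem{ST} E. B. Saff, V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{StoevTaqqu} S. A. Stoev, M. S. Taqqu, \emph{How rich is the class of multifractional Brownian motions?}, Stochastic Process. Appl. \textbf{116} (2006), 200--221.

\bibitem{Surgailis} D. Surgailis, \emph{Nonhomogeneous fractional integration and multifractional processes}, Stochastic Process. Appl. \textbf{118} (2008), 171--198.

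\end{thebibliography}
\end{document}
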